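\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cm}{\mathbb{C}_-}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Proof}{\noindent{\bf\underline{Proof}.}\ }
\newcommand{\done}{~~\rule{1mm}{2mm}\par\medskip}

\title{Identification of the relaxation kernel from the resonances of an unknown body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:}
The complex frequencies of the free oscillations of a body with memory give a linear moment problem for its completely monotone relaxation kernel, in which the body does not appear. For kernels of order $t^{-\beta}$ at the origin we find the sharp M\"untz condition on the frequencies, and we characterize the kernels which are then determined up to a factor. For a body with simple spectrum in dimension $d$ the condition is $\beta\le 1-1/d$. For bounded kernels, enough frequencies are contained in the tail of one boundary flux, produced by an unknown pulse shorter than twice the travel time. This duration is sharp too.

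\section{Introduction}

Heat conduction with memory~\cite{GP}, non-Fickian diffusion and linear viscoelasticity share the equation
\begin{equation}\label{eq:system}
w'(t)=\int_0^t N(t-r)\Delta w(r)\dd r
\end{equation}
in a region $\Omega\subseteq\mathbb{R}^d$. We call $w$ the temperature and $q=-N*\nabla w$ the flux. The \emph{relaxation kernel} $N$ has to be found from experiments.

Pandolfi~\cite{P16} obtains $N$ from a linear Volterra equation, using two measures of the flux (see~\cite{P15,AP} for a bar). One measure is produced by a boundary temperature and the other by a special initial state. Their combination cancels the body: the region, the shape of the source and the instrument survive only in one multiplicative constant. In exchange, the time profile of the source must be known. Moreover the initial state is assumed to have no past, although the material remembers the heating which prepares it.

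So we ask: \emph{can the body be cancelled without a second measure and without knowing the excitation, while keeping the problem linear?} We shall see that the resonances do this. The answer depends on the singularity of the kernel and on the dimension of the sample, and a bar is the least informative sample.

The direct problem for the resonances of a bar was studied by Eremenko and Ivanov~\cite{EI}. They proved that a mode has at most one resonance in the upper half plane and found its asymptotics. The closest inverse result we know is due to Chen, de Hoop, Deng, Lin and Nakamura~\cite{Chen}. It recovers a finite Prony sum from all the eigenvalues, the real ones included, of two given modes. General kernels are identified in~\cite{AIW,JW,Kal} when the body and the excitation are known. In an unknown medium, one measure determines the order of a fractional derivative~\cite{JK}, and the whole source-to-solution map determines the time derivatives at $t=0$ of a space dependent kernel~\cite{CHS}. Here the whole kernel is identified, in an infinite dimensional class, while the body, its eigenvalues, the source and the instrument are all unknown. Unlike~\cite{P16}, we need complete monotonicity and an unbounded interval of observation, and we identify $N$ up to a factor. This factor cannot be found, since $(N,\Omega)$ and $(c^2N,c\,\Omega)$ have the same resonances.

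\subsection{The assumptions}

A \emph{kernel} is a nonzero, locally integrable, completely monotone function:
\[
N(t)=\int_{[0,+\infty)}e^{-rt}\dd\rho(r)\,,\qquad \rho\ge0\,,\qquad 0<\int\frac{\dd\rho(r)}{1+r}<+\infty\,.
\]
The class $\cK_0$ consists of all the bounded kernels, i.e. those with $N(0)<+\infty$. For $0<\beta<1$ the class $\cK_\beta$ is defined, as in~\cite{EI}, by
\begin{equation}\label{eq:class}
\rho([0,r])=ar^\beta+O(r^{\beta-\epsilon})\quad (r\to+\infty)\qquad\mbox{for some } a>0,\ \epsilon\in(0,\beta)\,.
\end{equation}
It contains the Abel kernel $t^{-\beta}$, the kernels $t^{-\beta}e^{-bt}$ with $b>0$ and the Prony series $\sum_{n\ge1}\exp(-n^{1/\beta}t)$. The true kernel belongs to one of these classes. The kernels which compete with it are arbitrary.

The region $\Omega$ is bounded and connected, with boundary of class $C^2$. The distinct Dirichlet eigenvalues of $\Delta$ are $-\lambda_n^2$, and the numbers $\lambda_n>0$ are the \emph{frequencies} of the body. As in~\cite{P16}, $\hat\Gamma$ and $\tilde\Gamma$ are nonempty relatively open parts of $\partial\Omega$, and
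\[
\tau={\rm dist}(\hat\Gamma,\tilde\Gamma)>0\,.
\]
The body starts from rest, the boundary temperature is $f_0(x)f_1(t)$, and we observe the flux through the boundary with a weight $m$. We call this output $Y(t)$. The functions $f_0,m\in H^{1/2}(\partial\Omega)$ are real and supported in $\cl\hat\Gamma$ and $\cl\tilde\Gamma$ respectively. The \emph{pulse} $g=f_1'$ is a real distribution supported in a bounded interval $[0,\ell]$.

\section{Notations, description of the algorithm and results}

The open upper and lower half planes are $\Cp$ and $\Cm$. The Laplace transform of $N$ and its \emph{symbol} are
\[
K(s)=\int\frac{\dd\rho(r)}{s+r}\,,\qquad \mu(s)=\frac{s}{K(s)}\,,\qquad s\notin(-\infty,0]\,.
\]
The mode of frequency $\lambda$ evolves according to
\[
z_\lambda'=-\lambda^2N*z_\lambda\,,\quad z_\lambda(0)=1\,,\qquad\mbox{so that}\qquad \widehat{z_\lambda}(s)=\frac1{s+\lambda^2K(s)}\,.
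\]
Its \emph{resonance} $s(\lambda)$ is the solution in $\Cp$ of $\mu(s)=-\lambda^2$. There is at most one. If $N\in\cK_\beta$, it exists for every large $\lambda$ and $\arg s(\lambda)\to\pi/(2-\beta)$. These facts, known from~\cite{EI}, also follow from Lemmas~\ref{lem:curve} and~\ref{lem:param} below.

The algorithm rests on the identity
\begin{equation}\label{eq:J}
\im\frac1{\mu(s)}=-\frac{\im s}{|s|^2}J(s)\,,\qquad J(s)=\int\frac{r+2\re s}{|s+r|^2}\dd\rho(r)\,.
\end{equation}
We denote by $D$, $\cC$ and $E$ the subsets of $\Cp$ where $J>0$, $J=0$ and $J<0$. Whatever the body, its resonances lie on $\cC$, the \emph{resonance curve} of the material. For $N\in\cK_\beta$ this curve has exactly one unbounded component $\cC_\infty$.

The first step is to find resonances $s(\lambda)$, $\lambda\in\Lambda$, as poles of the Laplace transform of the flux. Here $\Lambda$ is an increasing unbounded sequence of positive numbers, which we do not know. The second step is to solve
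\begin{equation}\label{eq:moment}
\int\frac{r+2\re s(\lambda)}{|s(\lambda)+r|^2}\dd\rho_\sharp(r)=0\,,\qquad\lambda\in\Lambda\,,
\end{equation}
for a positive measure $\rho_\sharp$. This problem is \emph{linear} and contains only the data. The sign $\sharp$ will mark the objects associated to a second kernel $N_\sharp$.

Let $\cS$ be the set of the kernels $N_\sharp$ which satisfy~(\ref{eq:moment}) for all but finitely many $\lambda\in\Lambda$. It contains the positive multiples of $N$. Whether it contains anything else depends on two conditions. The first concerns the frequencies:
\begin{equation}\tag{M}
\sum_{\lambda\in\Lambda}\lambda^{-1/(1-\beta)}=+\infty\,.
\end{equation}
The second concerns the material:
\begin{equation}\tag{R}
\cC\ \mbox{is connected}\qquad\mbox{and}\qquad(-\infty,0)\subseteq\cl\mu(E)\,.
\end{equation}
Condition~(R) can fail only if some frequency is overdamped, i.e. has no resonance. We shall see that it holds if $\rho$ has a positive continuous density on $(0,+\infty)$, and also if $N(+\infty)>N(0)/9$.

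\begin{Theorem}\label{th:main}
Let $N\in\cK_\beta$, $0\le\beta<1$, and assume~{\rm(M)}. Then:
\begin{enumerate}
\item[(a)] $N_\sharp\in\cS$ if and only if $\cC_\infty$ is a component of $\cC_\sharp$;
\item[(b)] $\cS=\{cN:\ c>0\}$ if and only if~{\rm(R)} holds;
\item[(c)] if $N_\sharp\in\cS$ and both $\rho$ and $\rho_\sharp$ are singular with respect to the Lebesgue measure, then $N_\sharp=cN$, whether or not~{\rm(R)} holds. This applies to all finite or infinite Prony series.
\end{enumerate}
\end{Theorem}

Condition~(M) cannot be weakened.

\begin{Theorem}\label{th:sharp}
Let $N(t)=t^{-\beta}/\Gamma(1-\beta)$ if $0<\beta<1$, and let $\dd\rho=(1+r)^{-4}\dd r$ if $\beta=0$. These kernels satisfy~{\rm(R)}, and every $\lambda>0$ has a resonance. Suppose that~{\rm(M)} fails and fix an integer $M\ge4$. Then there is $N_\sharp\in\cK_\beta$, not proportional to $N$, such that for every $\lambda\in\Lambda$
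\[
s(\lambda)=s_\sharp(\lambda_\sharp)\qquad\mbox{with}\qquad\lambda_\sharp=\lambda\left(1+O(\lambda^{-2M})\right).
\]
\end{Theorem}

For bounded kernels, the separation of $\hat\Gamma$ from $\tilde\Gamma$ forces~(M).

\begin{Theorem}\label{th:flux}
For every kernel, $\widehat Y$ extends meromorphically to $\Cp$. Its poles there are resonances, and they are determined by the restriction of $Y$ to any half line $(T,+\infty)$. If $N\in\cK_0$, $Y\not\equiv0$ and
\begin{equation}\label{eq:short}
\ell<2\tau/\sqrt{N(0)}\,,
\end{equation}
then the frequencies of these poles satisfy~{\rm(M)} with $\beta=0$. This can fail when equality holds in~(\ref{eq:short}).
\end{Theorem}

Suppose then that an experiment satisfies the assumptions of Theorem~\ref{th:flux} and that~(R) holds. If a second experiment gives the same flux for large $t$, its kernel is a multiple of $N$. The second body, source, pulse and instrument are arbitrary.

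\section{Justification of the algorithm}

\paragraph{The geometry of the resonance curve.}
Let $s\in\Cp$ and $\phi=\arg s$. The arguments of the numbers $1/(s+r)$ lie in $[-\phi,0)$, and
\begin{equation}\label{eq:elem}
(|s|+r)\cos(\phi/2)\le|s+r|\le|s|+r\,.
\end{equation}
Hence $\mu$ has a continuous argument $\theta$ in $\Cp$, and
\begin{equation}\label{eq:arg}
\phi<\theta(s)\le2\phi\,,\qquad\cos(\phi/2)\le\frac{|\mu(s)|}{\mu(|s|)}\le\frac1{\cos(\phi/2)}\,.
\end{equation}
By~(\ref{eq:J}), the sets $D$, $\cC$, $E$ are those where $\theta<\pi$, $\theta=\pi$, $\theta>\pi$.

The curve $\cC$ is a rotated copy of part of the \emph{spine} of a Rogers function, whose description in polar coordinates is due to Kwa\'snicki~\cite{Kw}. We prove directly what we need.

\begin{Lemma}\label{lem:curve}
\begin{enumerate}
\item[(i)] There is a continuous $\Theta:(0,+\infty)\to[\pi/2,\pi]$, real analytic where $\Theta<\pi$, such that $D$, $\cC$, $E$ are the subsets of $\Cp$ where $\arg s$ is less than, equal to, and greater than $\Theta(|s|)$. Moreover
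\begin{equation}\label{eq:test}
\Theta(R)<\pi\iff\int\frac{r-2R}{(r-R)^2}\dd\rho(r)\in[-\infty,0)\,.
\end{equation}
\item[(ii)] The symbol maps $D$ conformally onto $\Cp$. This map extends to a homeomorphism of the closures in the Riemann sphere, which fixes $0$ and $\infty$ and sends the arc $R\mapsto Re^{i\Theta(R)}$ onto $(-\infty,0)$.
\item[(iii)] Two kernels have the same curve $\cC$ if and only if they are proportional.
\end{enumerate}
\end{Lemma}
\Proof
(i) On the half circle $|s|=R$, with $x=\re s$, the integrand of $J$ is $(r+2x)/(R^2+r^2+2rx)$. It is positive for $x>0$ and its derivative in $x$ is $2R^2/|s+r|^4>0$. So $J(Re^{i\phi})$ has at most one zero $\phi\in(0,\pi)$, which is simple. We call it $\Theta(R)$, and we put $\Theta(R)=\pi$ if there is none. For $\phi\in(0,\pi)$ the sets $\{\Theta>\phi\}$ and $\{\Theta<\phi\}$ are given by the sign of $J(Re^{i\phi})$. They are open, so $\Theta$ is continuous. Analyticity follows from the implicit function theorem, and~(\ref{eq:test}) from monotone convergence as $x\downarrow-R$.

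(ii) Fix $p\in\Cp$ and $\phi\in(\arg p,\pi)$. Consider $\log\mu(s)-\log p$ on the boundary of $\{1/R<|s|<R,\ 0<\arg s<\phi\}$. By~(\ref{eq:arg}), its imaginary part is negative on the lower side and positive on the upper side. For large $R$ its real part is positive on the outer arc and negative on the inner arc. The winding number is one, so $\mu(s)=p$ has exactly one solution in $\Cp$. Finally, $D$ is a Jordan domain by~(i), and $\mu$ increases from $0$ to $+\infty$ on the positive axis. Carath\'eodory's theorem gives the rest.

(iii) The curve determines $\Theta$, hence $D$. Two conformal maps of $D$ onto $\Cp$ which fix $0$ and $\infty$ are proportional. The converse is clear.\done

We denote by $\sigma$ the inverse of the homeomorphism in~(ii). The next lemma is proved in the Appendix.

\begin{Lemma}\label{lem:param}
Let $N\in\cK_\beta$ and $\nu=2(1-\beta)/(2-\beta)$. There is a holomorphic map $\omega:\{\re z>0\}\to\Cp$ such that $\omega(x)\in\cC$ for $x>0$ and $\omega(x)\sim e^{i\pi/(2-\beta)}x^\nu$ as $x\to+\infty$.
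\end{Lemma}

In particular $\Theta<\pi$ on a maximal half line $(R_0,+\infty)$, with $R_0\ge0$. The part of $\cC$ in $|s|>R_0$ is the analytic arc $\cC_\infty$. The part $E_\infty$ of $E$ in $|s|>R_0$ is connected, and its boundary in $\Cp$ is $\cC_\infty$.

\paragraph{The resonances determine $\cC_\infty$: proof of Theorem~\ref{th:main}(a).}
The curve meets each circle $|s|=R$ at most once. So for large $\lambda$ we have $s(\lambda)=\omega(x_\lambda)\in\cC_\infty$, with $x_\lambda\to+\infty$. This gives the ``if'' part. Since $\mu(R)\asymp R^{2-\beta}$ for large $R$, (\ref{eq:arg}) also gives
\[
\lambda^2=|\mu(\omega(x_\lambda))|\asymp x_\lambda^{2(1-\beta)}\,.
\]
Thus~(M) says that $\sum1/x_\lambda=+\infty$.

Let $N_\sharp\in\cS$ and
\[
H(z)=\mu_\sharp(\omega(z))-\overline{\mu_\sharp(\omega(\bar z))}\,,\qquad\re z>0\,.
\]
By~(\ref{eq:arg}), $\mu_\sharp\circ\omega$ is the square of a function with values in $\Cp$. So it is a quotient of bounded holomorphic functions, and the same holds for $H$. The zeros $x_\lambda$ of $H$ violate the Blaschke condition, hence $H\equiv0$. This means that $J_\sharp$ vanishes on an unbounded subarc of $\cC_\infty$, and by analyticity on all of $\cC_\infty$. So $\Theta_\sharp=\Theta$ on $(R_0,+\infty)$. If $R_0>0$, continuity gives $\Theta_\sharp(R_0)=\pi$. Therefore $\cC_\infty$ is a component of $\cC_\sharp$.\done

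\paragraph{From $\cC_\infty$ to the kernel: sufficiency of~(R), and Theorem~\ref{th:main}(c).}
Let $N_\sharp\in\cS$. The two kernels have the same $\cC_\infty$ and $E_\infty$. We claim that
\begin{equation}\label{eq:reflect}
\overline{\mu(s)}=(\mu\circ\sigma_\sharp)\Big(\overline{\mu_\sharp(s)}\Big)\,,\qquad s\in E_\infty\,.
\end{equation}
In fact, both sides are antiholomorphic in $E_\infty$. They have the same limits on the analytic arc $\cC_\infty$, where both symbols are real. So they coincide.

Assume~(R). Then $E=E_\infty$ and $D_\sharp\subseteq D$. By~(\ref{eq:reflect}), the complex conjugate of the set $\mu(E)$ is contained in $\mu(D_\sharp)$. Suppose that $\cC_\sharp\ne\cC$. Then $\Theta_\sharp(R)<\pi$ for some $R<R_0$, so that $-R\in\partial D\setminus\cl D_\sharp$. The homeomorphism of Lemma~\ref{lem:curve}(ii) sends $-R$ to a negative number outside $\cl\mu(D_\sharp)$, hence outside $\cl\mu(E)$. This contradicts~(R). So $\cC_\sharp=\cC$, and $N_\sharp=cN$ by Lemma~\ref{lem:curve}(iii).

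We pass to~(c). First we show that \emph{$\mu(E_\infty)$ is dense in $\Cm$ when $\rho$ is singular.} Otherwise it omits a disc with center $p\in\Cm$. Put
\[
v=\log\left|\frac{\mu-\bar p}{\mu-p}\right|\ \mbox{ in }E_\infty\,,\qquad v=0\ \mbox{ in }\Cp\setminus E_\infty\,.
\]
This function is bounded, continuous and subharmonic in $\Cp$, and positive in $E_\infty$. Since $\rho$ is singular, $K(x+iy)$ has a finite real limit as $y\downarrow0$ for almost every $x$. So $v(x+iy)\to0$ almost everywhere. Now $v$ is dominated by the Poisson integral of its values on any lower horizontal line. Dominated convergence gives $v\le0$, a contradiction.

We apply this fact to $\mu_\sharp$. By~(\ref{eq:reflect}), $\mu\circ\sigma_\sharp$ has positive imaginary part on a dense subset of $\Cp$, hence on $\Cp$ by the minimum principle. This means that $D_\sharp\subseteq D$. The roles of the kernels can be exchanged, so $D_\sharp=D$ and $N_\sharp=cN$.\done

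\paragraph{Necessity of~(R).}
We construct kernels by means of the following criterion.

\begin{Lemma}\label{lem:recognize}
Let $\mu_\sharp$ be holomorphic and without zeros in $\Cp$, with a bounded continuous argument $\theta_\sharp$. Assume that $\theta_\sharp$ tends to $0$ at each point of $(0,+\infty)$, and that its limit values at the points of $(-\infty,0)$ lie in $[\pi,2\pi]$. Assume also that $\mu_\sharp(s_j)<0$ along a sequence $s_j\to\infty$ whose arguments have a limit in $(0,\pi)$. Then $\mu_\sharp$ is the symbol of a kernel.
\end{Lemma}
\Proof
The maximum principle for bounded harmonic functions gives $0\le\theta_\sharp-\arg s\le\pi$. So $K_\sharp=s/\mu_\sharp$ has $\im K_\sharp\le0$ in $\Cp$, and by reflection it extends across $(0,+\infty)$ with positive values. These properties characterize the Stieltjes functions~\cite[Ch.~7]{SSV}:
\[
K_\sharp(s)=b+\int\frac{\dd\rho_\sharp(r)}{s+r}\,,\qquad b\ge0\,,\quad\rho_\sharp\ge0\,,\quad\int\frac{\dd\rho_\sharp(r)}{1+r}<+\infty\,.
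\]
We have $K_\sharp(s_j)\to b$, so $b>0$ is incompatible with $s_j/K_\sharp(s_j)<0$.\done

Condition~(R) can fail in two ways. In each case we find a kernel with $\cC_\infty\subseteq\cC_\sharp\ne\cC$. It belongs to $\cS$ and is not a multiple of $N$.

\emph{Let $\cC$ be disconnected.} The set $D'=\Cp\setminus(E_\infty\cup\cC_\infty)$ is a Jordan domain which contains $D$. Let $\mu_\sharp$ map it conformally onto $\Cp$, fixing $0$ and $\infty$. It sends the positive axis onto itself and the other boundary arc onto the negative axis. We extend it by
\[
\mu_\sharp(s)=\overline{(\mu_\sharp\circ\sigma)\big(\overline{\mu(s)}\big)}\in\Cm\,,\qquad s\in E_\infty\,.
\]
The two definitions have the same negative limits on $\cC_\infty$. So $\mu_\sharp$ is holomorphic in $\Cp$ and has an argument $\theta_\sharp\in(0,2\pi)$. This argument is at least $\pi$ outside $D'$, and tends to $\pi$ when the negative axis is approached from $D'$. Lemma~\ref{lem:recognize} gives a kernel with $\cC_\sharp=\cC_\infty$.

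\emph{Let $-u\notin\cl\mu(E)$ for some $u>0$.} For $\epsilon>0$ put
\[
\chi(p)=\frac{p(p+u)}{p+u+\epsilon}\,,\qquad\mbox{so that}\qquad\im\chi(p)=\left(1-\frac{\epsilon(u+\epsilon)}{|p+u+\epsilon|^2}\right)\im p\,.
\]
The disc $B=\{|p+u+\epsilon|^2\le\epsilon(u+\epsilon)\}$ contains $[-u-\epsilon,-u]$. For small $\epsilon$ it does not meet $\cl\mu(E)$, which contains $\mu(\cC)$. Then $\mu_\sharp=\chi\circ\mu$ is holomorphic in $\Cp$, is negative on $\cC$ and maps $E$ into $\Cm$. In $D$ it has the argument
\[
\theta+\arg(\mu+u)-\arg(\mu+u+\epsilon)\in(\theta,2\pi)\,,
\]
which tends to $0$ on the positive axis. Thus $\arg s<\theta_\sharp<2\pi$ in $\Cp$, and Lemma~\ref{lem:recognize} applies. The curve $\cC_\sharp$ consists of $\cC$ and of the additional arc $\sigma(\partial B\cap\Cp)$. In the time domain the new kernel is
\begin{equation}\label{eq:twin}
N_\sharp=N+\epsilon\,N*N*z_{\sqrt u}\,.
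\end{equation}
This ends the proof of Theorem~\ref{th:main}.\done

\paragraph{The resonances in the flux: proof of Theorem~\ref{th:flux}.}
For $p\notin\{-\lambda_n^2\}$ let $u_p\in H^1(\Omega)$ solve $\Delta u_p=pu_p$ with boundary value $f_0$. Its normal derivative, tested against $m$, is
\[
F(p)=a_p(u_p,m^e)\,,\qquad a_p(u,v)=\int_\Omega(\nabla u\cdot\nabla v+puv)\dd x\,,
\]
where $m^e$ is any $H^1$ extension of $m$. Let $v_0$ be the harmonic extension of $m$, let $P_n$ be the projections on the eigenspaces, and put $b_n=\langle P_nu_0,v_0\rangle_{L^2}$. Then $\sum|b_n|<+\infty$. Since $u_p=\sum\lambda_n^2(p+\lambda_n^2)^{-1}P_nu_0$ and $a_0(u_p-u_0,v_0)=0$, we have
\begin{equation}\label{eq:F}
F(p)=F(0)+p\sum_n\frac{\lambda_n^2b_n}{p+\lambda_n^2}\,.
\end{equation}
For $\re s>0$ the transform of the temperature is $\widehat{f_1}(s)u_{\mu(s)}$. Hence
\begin{equation}\label{eq:Y}
\widehat Y(s)=-\widehat g(s)\frac{F(\mu(s))}{\mu(s)}\,,\qquad\mbox{i.e.}\qquad Y=-F(0)\,N*f_1+g*\sum_nb_nz_{\lambda_n}'\,.
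\end{equation}
This is the expansion of the flux used in~\cite{P16}. The series converges as a tempered distribution, because $N$ is of positive type and so $|z_\lambda|\le1$.

The function $\widehat g$ is entire. So $\widehat Y$ is meromorphic in $\Cp$, and its poles are the resonances $s(\lambda_n)$ with $b_n\ne0$ and $\widehat g(s(\lambda_n))\ne0$. A change of $Y$ on a bounded interval adds an entire function to $\widehat Y$ and does not alter them.

Now let $Y\not\equiv0$, so that $F\not\equiv0$ and $g\ne0$. We first count the indices with $b_n\ne0$, starting from an estimate of Agmon type. Fix a small $\eta>0$. Choose $H^1$ extensions $f^e$ of $f_0$ and $m^e$ of $m$ which vanish outside the $\eta$-neighborhoods of $\hat\Gamma$ and $\tilde\Gamma$. For $k\ge1$ put
\[
\varphi(x)=(1-\eta)\max\{0,{\rm dist}(x,\hat\Gamma)-\eta\}\,,\qquad W=e^{k\varphi}(u_{k^2}-f^e)\in H^1_0(\Omega)\,.
\]
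Since $\varphi=0$ on the support of $f^e$, the equality $a_{k^2}(u_{k^2},e^{k\varphi}W)=0$ reads
\[
\int_\Omega\left(|\nabla W|^2+k^2(1-|\nabla\varphi|^2)W^2\right)\dd x=-a_{k^2}(f^e,W)\,.
\]
So $\|W\|_{H^1}\le Ck^2$. We have $F(k^2)=a_{k^2}(e^{-k\varphi}W,m^e)$, and $\varphi\ge(1-\eta)(\tau-2\eta)$ on the support of $m^e$. As $\eta$ is arbitrary,
\begin{equation}\label{eq:decay}
F(k^2)=O(e^{-\tau'k})\quad(k\to+\infty)\qquad\mbox{for every }\tau'<\tau\,.
\end{equation}

The even function $G(k)=F(k^2)$ has simple poles at the points $\pm i\lambda_n$ with $b_n\ne0$, and no other pole. We apply Carleman's formula in $\Cp$ (see~\cite[Ch.~1]{GO}) and drop the nonnegative contribution of the zeros:
\begin{multline*}
\sum_{\lambda_n\le R,\ b_n\ne0}\frac1{\lambda_n}\ge-\frac1\pi\int_1^R\left(\frac1{k^2}-\frac1{R^2}\right)\log|G(k)|\dd k\\
-\frac1{\pi R}\int_0^\pi\log|G(Re^{i\phi})|\sin\phi\dd\phi-O(1)\,.
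\end{multline*}
By~(\ref{eq:elem}) and~(\ref{eq:F}), $|G(Re^{i\phi})|\le CR^2/|\cos\phi|$ for $R\ge1$. Together with~(\ref{eq:decay}) this gives
\begin{equation}\label{eq:visible}
\sum_{\lambda_n\le R,\ b_n\ne0}\frac1{\lambda_n}\ge\left(\frac\tau\pi-o(1)\right)\log R\,.
\end{equation}

Next we count the resonances which the pulse cancels. We have $|\widehat g(s)|\le C(1+|s|)^Ce^{\ell\max\{0,-\re s\}}$, and the zeros of $\widehat g$ are symmetric about the real axis. Let $n(t)$ be the number of those in $\Cp$ with modulus at most $t$. Jensen's formula gives $\int_0^Rn(t)\dd t/t\le\ell R/(2\pi)+O(\log R)$. After two integrations by parts, the sum of $1/|s|$ over these zeros with $|s|\le R$ is at most $(\ell/2\pi)\log R+O(1)$. For $N\in\cK_0$ we have $sK(s)\to N(0)$ as $s\to\infty$ in every sector $|\arg s|\le\phi<\pi$. So $|s(\lambda)|\sim\sqrt{N(0)}\,\lambda$, and
\[
\sum_{\lambda_n\le R,\ \widehat g(s(\lambda_n))=0}\frac1{\lambda_n}\le\left(\frac{\ell\sqrt{N(0)}}{2\pi}+o(1)\right)\log R\,.
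\]
Under~(\ref{eq:short}), comparison with~(\ref{eq:visible}) proves~(M).

Finally take $\Omega=(0,\tau)$, heated at one end and observed at the other, and $N=e^{-bt}$. Then $\mu=s(s+b)$ and $F(p)=-\sqrt p/\sinh(\tau\sqrt p)$. By the Paley--Wiener--Schwartz theorem, the entire function
\[
\widehat g(s)=e^{-\tau s}\sqrt\mu\,\sinh(\tau\sqrt\mu)
\]
is the transform of a pulse supported in $[0,2\tau]$. It gives $\widehat Y=e^{-\tau s}$ for every $b>0$. So with equality in~(\ref{eq:short}) there may be no pole, and even the whole flux may fail to identify the kernel.\done

\subparagraph{On condition~(R).}
If $\Theta<\pi$ everywhere, then $\cC$ is connected and $(-\infty,0)=\mu(\cC)\subseteq\cl\mu(E)$. So every frequency has a resonance and~(R) holds. This is the case if $\rho$ has a positive continuous density on $(0,+\infty)$, since the integral in~(\ref{eq:test}) is then $-\infty$. It is also the case if $N(+\infty)>N(0)/9$. In fact $\rho(\{0\})=N(+\infty)$, and the integrand equals $-2/R$ at $r=0$ and never exceeds $1/(4R)$.

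The condition is not automatic. Let $N(t)=e^{-2t}I_1(t)/t$, where $I_1$ is the modified Bessel function, so that $\rho$ has a semicircular density on $[1,3]$. The variable $v=1/K(s)$ ranges over $\{v\in\Cp:|v|>1\}$, and $\mu=\frac12(v-2)^2-\frac32$. The set $E$ corresponds to $\re v<2$, so $\cl\mu(E)$ omits $(-1,0)$. For $0<u<1$ and small $\epsilon$, every resonance of $N$ is then a resonance of the kernel~(\ref{eq:twin}).

\subparagraph{On the dimension of the sample.}
For $\beta=0$, the frequencies of \emph{every} body satisfy~(M). This follows from~(\ref{eq:visible}), since $F(0)\ne0$ by Hopf's lemma when $f_0$ and $m$ are regular, nonnegative and nonzero.

Suppose now that the eigenvalues have bounded multiplicity; they are simple for a generic region~\cite{Uh}. Weyl's law gives $\lambda_n\asymp n^{1/d}$, so the frequencies of the body satisfy~(M) if and only if
\[
\beta\le1-\frac1d\,.
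\]
A temperature step ($\widehat g=1$) shows all their resonances in the flux, for a residual set of pairs $(f_0,m)$. In fact, the normal derivative of an eigenfunction cannot vanish on an open part of $\partial\Omega$. So $f_0\mapsto P_nu_0$ and $m\mapsto P_nv_0$ are onto the eigenspace, each $b_n$ is a nonzero continuous bilinear form, and Baire's theorem applies.

For $d=1$ and every $\beta\in(0,1)$, nonuniqueness occurs among actual bars, if a variable heat capacity is allowed. Apply Theorem~\ref{th:sharp} to $\lambda_n=n\pi$. The numbers $\lambda_{\sharp,n}^2=n^2\pi^2+O(n^{-6})$ increase strictly, by Lemma~\ref{lem:curve}(ii). Every strictly increasing sequence which differs from $\{n^2\pi^2\}$ by an element of $l^2$ is the Dirichlet spectrum of $-\mathrm{d}^2/\mathrm{d}x^2+Q$ for some real $Q\in L^2(0,1)$, see~\cite[Ch.~6]{PT}. The first eigenvalue is positive, so $v''=Qv$ has a solution $v>0$ on $[0,1]$. We divide the eigenfunctions by $v$ and use the variable $X=\int_0^xv^{-2}$. The eigenvalue problem becomes $-U_{XX}=\lambda^2v^4U$. Hence the bar $v^4w'=N_\sharp*w_{XX}$ has exactly the resonances of the homogeneous bar with the Abel kernel.

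For $d\ge2$ and $\beta>1-1/d$, Theorem~\ref{th:sharp} shows that~(\ref{eq:moment}) has spurious solutions. We do not claim that their frequencies are those of a region of $\mathbb{R}^d$.

\subparagraph{On the preparation of the sample.}
In~\cite{P16} the initial state is prepared by keeping the boundary at the temperature $f_0$ for a long time $\ell$ and then releasing it. With the past taken into account, this is the pulse $g=\delta_0-\delta_\ell$. The zeros of $\widehat g$ are imaginary, and $J>0$ on the positive imaginary axis unless $N$ is constant. So for a nonconstant $N\in\cK_0$ nothing is cancelled, and~(\ref{eq:visible}) gives~(M) for \emph{every} $\ell>0$, provided that $F\not\equiv0$. The flux after the release is then the only measure needed, and equilibrium need not be reached. The condition $F\not\equiv0$ is weaker than the condition $F(0)\ne0$ imposed on the instrument in~\cite{P16}.

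\subparagraph{On finitely many resonances.}
Let $N\in\cK_\beta$ and assume~(M) and~(R). Let $\rho_j\ge0$ be any solution of the first $j$ equations~(\ref{eq:moment}) with $\int\dd\rho_j/(1+r)=1$. Then the corresponding kernels converge to $N(t)/K(1)$ for every $t>0$.

To see this, let $b\,\delta_\infty+\dd\rho_\sharp/(1+r)$ be a weak limit point of the probability measures $\dd\rho_j/(1+r)$ on $[0,+\infty]$. Passing to the limit in~(\ref{eq:moment}) gives $b+J_\sharp(s(\lambda))=0$ for $\lambda\in\Lambda$. By~(\ref{eq:elem}) and dominated convergence, $J_\sharp(s(\lambda))\to0$ as $\lambda\to+\infty$. So $b=0$, and Theorem~\ref{th:main} gives $\rho_\sharp=\rho/K(1)$. It remains to integrate the function $(1+r)e^{-rt}$. We make no claim on the rate of convergence, or on the extraction of the poles from a noisy flux.

\section{Appendix: the proofs of Lemma~\ref{lem:param} and Theorem~\ref{th:sharp}}

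\paragraph{Lemma~\ref{lem:param} for $\beta=0$.}
Let $\mathcal F$ be the class of the holomorphic maps $k:\Cp\to\Cp$ such that $k(z)/z\to1$ as $z\to\infty$ nontangentially. We use the subordination theorem of free probability, due to Voiculescu and Biane, in the analytic form of~\cite[Theorem~2.1]{CG} (see also~\cite{BB}): \emph{for $k_1,k_2\in\mathcal F$ there is a unique pair $Z_1,Z_2\in\mathcal F$ such that}
\begin{equation}\label{eq:subord}
k_1(Z_1(z))=k_2(Z_2(z))=Z_1(z)+Z_2(z)-z\,,\qquad z\in\Cp\,.
\end{equation}

We may assume $N(0)=1$. The wave number $k=|\mu|^{1/2}e^{i\theta/2}$ maps $\Cp$ into itself, as is well known in viscoelasticity~\cite{Ha}. Since $sK(s)\to1$ nontangentially, $k\in\mathcal F$. Write $k^*(z)=-\overline{k(-\bar z)}$ and take $k_1=k$, $k_2=k^*$. The pair $(Z_2^*,Z_1^*)$ also solves~(\ref{eq:subord}), so $Z_2=Z_1^*$. For $x>0$ we get
\[
k(Z_1(ix))=Z_1(ix)-\overline{Z_1(ix)}-ix\,.
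\]
This number is imaginary, hence $Z_1(ix)\in\cC$. We take $\omega(z)=Z_1(iz)$.\done

\paragraph{Lemma~\ref{lem:param} for $\beta>0$.}
We have $K(s)=\int_0^{+\infty}\rho([0,r])(s+r)^{-2}\dd r$. We insert~(\ref{eq:class}) and use~(\ref{eq:elem}). After multiplying $N$ by a constant, we obtain
\[
\mu(s)=\frac{s^{2-\beta}}{1+\mathcal E(s)}\,,\qquad|\mathcal E(s)|\le\frac{C|s|^{-\epsilon}}{(\pi-\arg s)^2}\qquad(s\in\Cp,\ |s|\ge1)\,.
\]
Choose $\kappa\in(0,1)$ with $3(1-\kappa)<\epsilon\nu$. For $\re z>0$ and a large $L\ge1$ put
\[
Z=z+z^\kappa+L\,,\qquad\zeta_0=\frac{i\pi}{2-\beta}+\nu\log Z\,.
\]
Then $|Z|\ge L$ and $\re Z\ge c|Z|^\kappa$, with $c>0$ independent of $L$. With $\delta=\frac12c\nu|Z|^{\kappa-1}$ we have
\[
\im\zeta_0>\frac{\pi\beta}{2-\beta}\,,\qquad\pi-\im\zeta_0=\nu\left(\frac\pi2-\arg Z\right)\ge2\delta\,.
\]
So for large $L$ the disc $|\zeta-\zeta_0|\le\delta$ lies in the strip $0<\im\zeta\le\pi-\delta$. On this disc
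\[
|\mathcal E(e^\zeta)|/\delta\le C|Z|^{-\epsilon\nu}\delta^{-3}\le C'L^{3(1-\kappa)-\epsilon\nu}\,,
\]
which is as small as we wish. By Rouch\'e's theorem the equation
\[
(2-\beta)(\zeta-\zeta_0)=\log(1+\mathcal E(e^\zeta))
\]
has exactly one root $\zeta(z)$ in the disc. The root is simple and within $\delta/2$ of the center, so it is holomorphic in $z$. Put $\omega=e^\zeta$. Then $\mu(\omega(z))=-Z^{2(1-\beta)}$, which is negative for $z>0$. The asymptotic formula holds because $\delta\to0$ as $z\to+\infty$.\done

\paragraph{Theorem~\ref{th:sharp}.}
Both measures $\rho$ have a positive continuous density, so~(R) holds and every frequency has a resonance. We look for a symbol of the form
\begin{equation}\label{eq:perturb}
\mu_\sharp=\mu\exp\big(\epsilon\,h(\log\mu)\big)\,,\qquad\log\mu=\log|\mu|+i\theta\,.
\end{equation}
Note that $0<\theta<(2-\beta)\pi$ in $\Cp$. We need a function $h\not\equiv0$, holomorphic in the strip $|\im\zeta|<(2-\beta)\pi$, continuous on its closure and real on the real axis, such that
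\begin{equation}\label{eq:h}
|h(\zeta)|\le Ce^{-M|\re\zeta|}\,,\qquad\im h(2\log\lambda+i\pi)=0\quad(\lambda\in\Lambda)\,.
\end{equation}

Let $\alpha=1/(1-\beta)$. Since~(M) fails, the product
\[
B(v)=\prod_{\lambda\in\Lambda}\frac{\lambda^\alpha-v}{\lambda^\alpha+v}
\]
converges. In $\re v\ge0$ each factor is bounded by $1$, and its first two derivatives by $2\lambda^{-\alpha}$ and $4\lambda^{-2\alpha}$. So $B$, $B'$ and $B''$ are bounded there. For a real polynomial $P\ne0$ put
\[
V(\zeta)=P(\zeta)e^{-\zeta^2}B(e^{\alpha\zeta/2})\,,\qquad\mathcal V(\xi)=\frac1{2\pi}\int_{\mathbb R}V(x)e^{-i\xi x}\dd x\,.
\]
The functions $V$, $V'$, $V''$ have Gaussian decay in the closed strip $|\im\zeta|\le(1-\beta)\pi$. Hence $\mathcal V$ is entire. We move the path to an edge of the strip and integrate twice by parts, and we find
\[
|\mathcal V(\xi)|\le\frac{Ce^{-(1-\beta)\pi|\re\xi|}}{1+|\xi|^2}\,,\qquad|\im\xi|\le M+\tfrac12\,.
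\]
We choose $P$ so that $\mathcal V(ij)=0$ for the integers $|j|\le M$. This is possible because these are finitely many real homogeneous linear conditions. Define
\[
h(\zeta)=-i\int_{\mathbb R}\frac{\mathcal V(\xi)}{\sinh\pi\xi}\,e^{i\xi\zeta}\dd\xi\,.
\]
The integral converges absolutely and uniformly for $|\im\zeta|\le(2-\beta)\pi$. It is real for real $\zeta$, because $\overline{\mathcal V(\xi)}=\mathcal V(-\xi)$ for real $\xi$. The integrand has no pole in $|\im\xi|\le M+\frac12$, and moving the path to the edges of this strip gives the bound in~(\ref{eq:h}). Fourier inversion gives $h(x+i\pi)-h(x-i\pi)=2iV(x)$, i.e. $\im h(x+i\pi)=V(x)$. So $h\not\equiv0$, and the second condition in~(\ref{eq:h}) holds.

We check that~(\ref{eq:perturb}) satisfies Lemma~\ref{lem:recognize} for small $\epsilon>0$. Its argument $\theta_\sharp=\theta+\epsilon\im h(\log\mu)$ is bounded and tends to $0$ on the positive axis. By~(\ref{eq:h}),
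\begin{equation}\label{eq:newfreq}
\mu_\sharp(s(\lambda))=-\lambda^2\exp\big(\epsilon\,h(2\log\lambda+i\pi)\big)=:-\lambda_\sharp^2<0\,,\qquad\lambda\in\Lambda\,.
\end{equation}
It remains to examine the negative axis. If $\beta>0$, then $\mu=s^{2-\beta}$. So $\theta=(2-\beta)\pi$ there, and $\theta_\sharp\in[\pi,2\pi]$ for small $\epsilon$. If $\beta=0$, then
\[
K(s)=\frac1{3(s-1)}-\frac1{2(s-1)^2}+\frac1{(s-1)^3}-\frac{\log s}{(s-1)^4}\,.
\]
This function extends continuously from $\Cp$ to the points $s=-r<0$, where $\im K=-\pi(1+r)^{-4}$. Moreover $K\sim-\log s$ at $0$ and $K\sim1/(3s)$ at infinity. So at these points
\[
{\rm dist}(\theta,\{\pi,2\pi\})\ge\frac{|\im K|}{|K|}\ge\frac{c\,(1+r)^{-4}}{1+|\log r|}\,,\qquad|h(\log\mu)|\le C\min\{r,r^{-2}\}^M\,.
\]
Again $\theta_\sharp\in[\pi,2\pi]$ for small $\epsilon$.

Thus $\mu_\sharp$ is the symbol of a kernel $N_\sharp$. By the Stieltjes inversion formula, $\rho_\sharp$ has a density on $(0,+\infty)$ which differs from that of $\rho$ by $O(r^{-M})$ at infinity. So $N_\sharp\in\cK_\beta$. It is not a multiple of $N$, because $h$ is not constant. The statement on the resonances follows from~(\ref{eq:newfreq}) and~(\ref{eq:h}).\done

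\end{document}
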